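# ABOUT THE APPROXIMATE MINIMIZERS OF THE SAMPLED MEAN VALUE FUNCTIONAL IN STOCHASTIC CONVEX ANALYSIS

Claude

*Autonomous unpublished manuscript*

**Abstract :** A stochastic convex program in $\mathbb R^n$ is commonly solved by replacing its mean value functional $Ef$ with an average over $N$ independent outcomes. The usual finite-sample guarantees rest on Lipschitz constants, on a combinatorial dimension of the constraints, or on the objective being deterministic. We prove a guarantee for every normal convex integrand, infinite values allowed, and every distribution. It applies whenever the set $S$ of $\theta$-solutions of the sampled program is bounded and has interior points. Let $b$ bound the absolute values of the sampled costs on $S$, and let $\theta\ge b\sqrt{n/N}$. Then, with high probability and outside a fraction $e^{-n}$ of $S$, the sample mean of any prescribed square-integrable function of the decision and the outcome has a self-normalized error $O(\sqrt{n/N})$. Moreover, the centroid of $S$ is infeasible for a new outcome with probability $O(n/N)$, whatever the convex constraints are. A smaller $\theta$ costs a logarithm. Neither this logarithm nor, for $n\ge2$, the exceptional set can be removed. The proof uses the formula for the $\theta$-subdifferential of a mean to control the volume of level sets when the sample is thinned. We give applications to the continuous intersection, to level sets of even integrands, and to programs without relatively complete recourse.

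## I - Notations and terminology

The vocabulary is that of Hiriart-Urruty ([16]). The probability space $(\Omega,\mathcal A,P)$ is complete, and its finite products are completed. $\Gamma_0(\mathbb R^n)$ is the set of proper l.s.c. convex functions. A *normal convex integrand* is a jointly measurable function $f$ on $\mathbb R^n\times\Omega$ such that $f(.,\omega)\in\Gamma_0(\mathbb R^n)$ for every $\omega$.

The indicator function, support function and polar of a set $C$ are $\chi_C$, $\chi_C^*$ and $C^\circ$. The level set $\{F\le\lambda\}$ is written $F^{\le}(\lambda)$. A *convex body* is a compact convex set with interior points, and "symmetric" means symmetric about $0$.

The letter $K$ denotes absolute constants, which may change from line to line. We set $0/0=0$. Throughout, $0<\delta<1$, and an assertion holds *with probability $1-\delta$* if it holds on an event of at least this probability.

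**I.1. Sampled program :** Let $f$ be a normal convex integrand, let $\varphi\in\Gamma_0(\mathbb R^n)$ represent the deterministic cost and constraints, and let $\theta>0$. The program of interest is

$$(\mathcal P)\qquad\text{minimize }\ \varphi(x)+Ef(x),\qquad Ef(x)=\int_\Omega f(x,\omega)\,dP(\omega).$$

Draw independent outcomes $\omega_1,\dots,\omega_N$ and put $f_i=f(.,\omega_i)$. For $I\subset\{1,\dots,N\}$, let $k=N-\operatorname{card}I$ be the number of discarded outcomes, and set

$$\Phi_I=\varphi+\frac1N\sum_{i\in I}f_i,\qquad m_I=\inf\Phi_I,\qquad S_I=\Phi_I^{\le}(m_I+\theta).$$

We take $S_I=\emptyset$ if $m_I$ is infinite. The points of $S_I$ are the *$\theta$-solutions*. The index $I$ is omitted when nothing is discarded.

**I.2. Definition :** A *statistic* is a jointly measurable $h:\mathbb R^n\times\Omega\to\mathbb R$ such that $h(x,.)$ is square-integrable for every $x$. No regularity in $x$ is required. We write $E_Nh(x)=\frac1N\sum_{i=1}^Nh(x,\omega_i)$.

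**I.3. Definition :** For $u\in\mathbb R^I$, consider the norm

$$\|u\|=\frac1N\min\{|u'|_1+\sqrt n\,|u''|_2\ /\ u=u'+u''\}.$$

Suppose that $S_I$ is a convex body. Let $\beta_I$ be the least $\beta\ge0$ such that $f_i\ge-\beta$ on $S_I$ for all $i\in I$. The *noise level* at $x\in S_I$ is

$$\Lambda_I(x)=\|(f_i(x))_{i\in I}\|+\beta_I\sqrt{n/N}.$$

Its supremum $\overline\Lambda_I$ on $S_I$ is finite, because the terms of $\Phi_I$ are bounded below on $S_I$ and their sum is bounded above.

*Remarks :* The noise level is determined by the sample. Three bounds follow at once from the definition.

I.3.1. If $|f_i|\le b$ on $S_I$ for all $i\in I$, then $\overline\Lambda_I\le2b\sqrt{n/N}$.

I.3.2. If $f\ge0$, then $\Lambda_I(x)\le E_Nf(x)$.

I.3.3. If every $f(.,\omega)$ is an indicator function, then $\Lambda_I=0$.

**I.4. Fundamental properties.** The following known results will be used.

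a) If finitely many functions of $\Gamma_0(\mathbb R^n)$ are finite on a common nonempty open set, every affine minorant of their sum is a sum of affine minorants of these functions ([23] Theorem 16.4). For a finitely supported measure, this is another way of writing the formula of [16], Theorem II.4.2 :

$$\partial_\theta Ef(x)=\bigcup_{\theta(.)\ge0,\ E\theta(.)=\theta}E\{\partial_{\theta(\omega)}f(x,\omega)\}.$$

b) If $S$ is a convex body with centroid $g$, then $\operatorname{vol}(S-S)\le4^n\operatorname{vol}S$ (Rogers–Shephard, see [24]) and $\operatorname{vol}(S\cap(2g-S))\ge2^{-n}\operatorname{vol}S$ ([20]).

c) If $B$ and $B'$ are symmetric convex bodies, then $\operatorname{vol}B\,\operatorname{vol}B^\circ\le K^n\operatorname{vol}B'\,\operatorname{vol}B'^\circ$ (Blaschke–Santaló, see [24], and Bourgain–Milman [4]).

d) If $\xi_i\in\{0,1\}$ are independent with mean $p$, then $\sum(\xi_i-p)u_i$ exceeds $s|u|_2$ with probability at most $e^{-2s^2}$, for every $s\ge0$ (Hoeffding).

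e) For a function $G$ on $\{-1,1\}^N$ and $0<\rho<1$, let $T_\rho G(s)$ be the mean of $G(s')$, where the $s_i'$ are independent signs with means $\rho s_i$. For the uniform probability, $\|T_\rho G\|_2\le\|G\|_{1+\rho^2}$ ([3]).

The formulas of [16] describe level sets and approximate solutions by means of all the outcomes. We ask how much finitely many outcomes tell us when only convexity is assumed. Theorem III.2.1 gives the answer, and Section II supplies its geometric part.

## II - Properties of the sampled functional under thinning

In this section the functions $\varphi$ and $f_i$ $(i\in I)$ are fixed. We assume that they are finite on a common nonempty open set and that $f_i\ge0$.

Let $r\ge1$ be an integer, and put

$$p=2^{-r},\qquad q=e^{-6r(n+1)}.$$

A *$p$-subset* of $I$ is a random set $R$ containing each index independently with probability $p$. The thinned functional is

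$$\Psi_{r,R}=\varphi+\frac1{pN}\sum_{i\in R}f_i.$$

It may be far from $\Phi_I$ for most $R$. We shall only need it to resemble $\Phi_I$ with a probability that does not depend on $N$.

### II.1. Sums of segments

The following lemma and its proof are due to Reis and Rothvoss ([22] Sections 3 and 4). We include the argument in the form needed here.

**II.1.1. Lemma :** *Let $v_i\in\mathbb R^d$ $(i\in I)$ and let $R$ be a $\frac12$-subset of $I$. With probability at least $e^{-2d}$,*

$$\sum_{i\in I\setminus R}[-v_i,v_i]\subset\sum_{i\in R}[-v_i,v_i].$$

**Proof :** We may suppose that the $v_i$ span $\mathbb R^d$ and that $d\ge1$. For $s\in[-1,1]^I$, let $G(s)$ be the volume of

$$B(s)=\Big\{z\ /\ z+\sum(1-s_i)[-v_i,v_i]\subset\sum[-v_i,v_i]\Big\}.$$

In terms of support functions, $z\in B(s)$ means that $\langle z,u\rangle\le\sum s_i|\langle v_i,u\rangle|$ for all $u$. Hence $G(\rho s)=\rho^dG(s)$ for $0<\rho<1$, and $G(1,\dots,1)>0$.

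Fix all the coordinates except $s_i$. Then $B(s)=\{z\ /\ z+(1-s_i)[-v_i,v_i]\subset B'\}$ for a fixed compact convex set $B'$. A chord of $B'$ parallel to $v_i$, of length $l$, leaves in $B(s)$ a chord of length $(l-2(1-s_i)|v_i|_2)^+$. Thus $G$ is convex in each variable.

Jensen's inequality now gives $T_\rho G(s)\ge G(\rho s)=\rho^dG(s)$ on $\{-1,1\}^I$. Let $a$ be the proportion of sign vectors at which $G>0$. By I.4.e and Hölder's inequality,

$$\rho^d\|G\|_2\le\|G\|_{1+\rho^2}\le a^{\frac{1-\rho^2}{2(1+\rho^2)}}\|G\|_2.$$

Letting $\rho\to1$, we obtain $a\ge e^{-2d}$. If $G(s)>0$, the symmetric convex set $B(s)$ contains $0$, so $\sum s_i|\langle v_i,u\rangle|\ge0$ for all $u$. This is the required inclusion for $R=\{i\ /\ s_i=1\}$. Q.E.D.

### II.2. Affine minorants

**II.2.1. Proposition :** *Let $a^1,a^2,a^3$ be affine minorants of $\Phi_I$ and let $R$ be a $p$-subset of $I$. With probability at least $q$, all three are minorants of $\Psi_{r,R}$.*

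**Proof :** Take first $r=1$. By I.4.a, write

$$a^l=a_0^l+\frac1N\sum_{i\in I}a_i^l,\qquad a_0^l\le\varphi,\quad a_i^l\le f_i,$$

where all the $a_i^l$ are affine. Regard $v_i=(a_i^1,a_i^2,a_i^3)$ as a vector of $\mathbb R^{3(n+1)}$. By Lemma II.1.1, with probability at least $e^{-6(n+1)}$ there are $\gamma_i\in[-1,1]$ such that $\sum_{I\setminus R}v_i=\sum_R\gamma_iv_i$. Since $f_i\ge\max(a_i^l,0)$,

$$\sum_{i\in I}a_i^l=\sum_{i\in R}(1+\gamma_i)a_i^l\le2\sum_{i\in R}f_i.$$

Thus $a^l\le\Psi_{1,R}$ for $l=1,2,3$.

A $p$-subset results from $r$ successive halvings. Apply the preceding case conditionally at each halving, the surviving functions having been doubled. Q.E.D.

### II.3. Volume of the level sets

Three minorants control a level set in one direction only. Polarity turns this into a bound on its volume.

**II.3.1. Theorem :** *Suppose that $m_I$ is finite, that $\lambda>m_I$, and that $\Phi_I^{\le}(\lambda)$ is a convex body. Let $R$ be a $p$-subset of $I$. With probability at least $q/2$,*

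$$\inf\Psi_{r,R}\ge m_I\qquad\text{and}\qquad\operatorname{vol}\Psi_{r,R}^{\le}(\lambda)\le\frac{K^n}{q}\operatorname{vol}\Phi_I^{\le}(\lambda).$$

**Proof :** Put $L=\Phi_I^{\le}(\lambda)$ and $L_R=\Psi_{r,R}^{\le}(\lambda)$. Let $W$ be the interior of $(L-L)^\circ$, and let $W_R=(L_R-L_R)^\circ$, with $W_R=\mathbb R^n$ if $L_R$ is empty.

Fix $y\in W$. Then $\chi_L^*(y)+\chi_L^*(-y)<1$, so we can choose $\eta>0$ with

$$\chi_L^*(y)+\chi_L^*(-y)+2\eta(\lambda-m_I)\le1.$$

The constraint $\Phi_I\le\lambda$ satisfies Slater's condition. There is therefore a multiplier $\nu\ge0$ such that

$$\langle y,x\rangle\le\chi_L^*(y)+\nu(\Phi_I(x)-\lambda)\qquad\forall x\in\operatorname{dom}\Phi_I.$$

Adding $0\le\eta(\Phi_I(x)-m_I)$, we see that

$$a_y(x)=\lambda+\frac{\langle y,x\rangle-\chi_L^*(y)-\eta(\lambda-m_I)}{\nu+\eta}$$

is an affine minorant of $\Phi_I$. If $a_y\le\Psi_{r,R}$, then $\langle y,x\rangle\le\chi_L^*(y)+\eta(\lambda-m_I)$ on $L_R$.

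Define $a_{-y}$ in the same way, and apply Proposition II.2.1 to $a_y$, $a_{-y}$ and the constant $m_I$. With probability at least $q$, we have both $y\in W_R$ and $\inf\Psi_{r,R}\ge m_I$.

Let $X(R)=\operatorname{vol}(W\cap W_R)/\operatorname{vol}W$ if $\inf\Psi_{r,R}\ge m_I$, and $X(R)=0$ otherwise. Integration over $y\in W$ shows that the mean of $X$ is at least $q$. As $X\le1$, we have $X\ge q/2$ with probability at least $q/2$.

For such an $R$, the symmetric convex set $W_R$ has positive volume, so $L_R$ is bounded. If $\operatorname{vol}L_R>0$, properties I.4.c and I.4.b give

$$\operatorname{vol}L_R\le\operatorname{vol}(L_R-L_R)\le K^n\frac{\operatorname{vol}W}{\operatorname{vol}W_R}\operatorname{vol}(L-L)\le\frac{2(4K)^n}{q}\operatorname{vol}L.$$

Q.E.D.

**II.3.2. Remark :** An object determined by a few constraints survives a thinning with a probability independent of the total number of constraints. This principle goes back to Clarkson and Shor ([12]), and a related argument gives the compression bounds of [5]. Here a level set, and even the minimum value, may depend on every $f_i$. Proposition II.2.1 takes the place of the small determining subfamily.

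## III - Properties of the θ-solutions

We return to a random sample and to an integrand of arbitrary sign. Since $S_I$ depends on the sample, the law of large numbers does not apply directly at its points.

### III.1. A self-normalized inequality

The next lemma is standard. Its proof combines arguments of [2] and [13].

**III.1.1. Lemma :** *Let $Y_1,\dots,Y_M$ be independent copies of a square-integrable variable $Y$. Put $U=\sum(Y_i-EY)$ and $Q=\sum(Y_i^2+EY^2)$. Then $E\exp(U^2/8Q)\le2$.*

**Proof :** We may suppose that $s^2=M\,EY^2>0$. The function $\log(1+u+u^2/2)-u+u^2/2$ vanishes at $0$, and its derivative has the sign of $u$. Hence $e^{u-u^2/2}\le1+u+u^2/2$. By independence,

$$E\exp(\lambda U-\lambda^2Q/2)\le1\qquad\forall\lambda\in\mathbb R.$$

Integrating in $\lambda$ against the centered Gaussian law of variance $s^{-2}$, we get

$$E\Big[(1+Q/s^2)^{-1/2}\exp\frac{U^2}{2(Q+s^2)}\Big]\le1.$$

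Since $EQ=2s^2$, the Cauchy–Schwarz inequality gives $E\exp\big(U^2/4(Q+s^2)\big)\le3^{1/4}$. Finally $Q+s^2\le2Q$. Q.E.D.

### III.2. Sample means at the θ-solutions

**III.2.1. Theorem :** *Let $f$ be a normal convex integrand, $\varphi\in\Gamma_0(\mathbb R^n)$, $\theta>0$, and let $h$ be a statistic. With probability $1-\delta$, the following holds for every $I$ such that $S_I$ is a convex body and for every $t\ge0$.*

*Outside a subset of $S_I$ of volume at most $e^{-t}\operatorname{vol}S_I$, every $x\in S_I$ satisfies*

$$(1)\qquad|E_Nh(x)-Eh(x)|^2\le\kappa(x)\,\big(E_Nh^2(x)+Eh^2(x)\big),$$

*where*

$$\kappa(x)=\frac KN\left[n\log\Big(2+\frac kn+\frac{\Lambda_I(x)}\theta\Big)+t+\log\frac1\delta\right].$$

**Proof :** Put $d_i(x)=h(x,\omega_i)-Eh(x)$ and

$$U=\sum_{i=1}^Nd_i,\qquad Q=N(E_Nh^2+Eh^2),\qquad H(x)=2+\frac kn+\frac{\Lambda_I(x)}\theta.$$

We shall prove that, with probability $1-\delta$, every $I$ for which $S_I$ is a convex body satisfies

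$$(2)\qquad\frac1{\operatorname{vol}S_I}\int_{S_I}H(x)^{-Kn}\exp\frac{U(x)^2}{64\,Q(x)}\,dx\le\frac1\delta.$$

The integrand then exceeds $e^t/\delta$ on at most a fraction $e^{-t}$ of $S_I$, and (1) holds elsewhere. In steps a) to c), we suppose $f\ge0$.

a) *Reference densities.* For $r\ge1$ and $R\subset\{1,\dots,N\}$, define $\Psi_{r,R}$ as in Section II. If its infimum is finite, set

$$L_j=\Psi_{r,R}^{\le}(\inf\Psi_{r,R}+2^j\theta),\qquad\pi_{r,R}=\sum_{j\ge0}2^{-j-1}\frac{\mathbf 1_{L_j}}{\operatorname{vol}L_j},$$

omitting the terms of zero or infinite volume. Otherwise set $\pi_{r,R}=0$. This function has integral at most $1$ and depends only on the $\omega_i$ with $i\in R$. It is jointly measurable, since the infimum is measurable on the completed product space.

Let $U_R=\sum_{i\notin R}d_i$. Write $\mathbf P_r$ and $\mathbf E_r$ for the probability and the mean over a $2^{-r}$-subset $R$ of $\{1,\dots,N\}$. Define

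$$Z=\sum_{r\ge1}2^{-r}\,\mathbf E_r\int_{\mathbb R^n}\exp\frac{U_R(x)^2}{8\,Q(x)}\ \pi_{r,R}(x)\,dx.$$

For fixed $r$, $R$ and $x$, the outcomes indexed outside $R$ are independent of $\pi_{r,R}(x)$. Their normalizing sum in Lemma III.1.1 is at most $Q(x)$. That lemma and Fubini's theorem give $EZ\le2$. Thus $Z\le2/\delta$ with probability $1-\delta$.

Fix such a sample, a set $I$ for which $S_I$ is a convex body, and a point $x\in S_I$. Write $H=H(x)$.

b) *The reference density at $x$ is often large.* Let $r\ge1$ be the least integer with $2^r\ge k/n$, and take $p,q$ as in Section II. Then

$$2^r\le H^2,\qquad q\ge e^{-12rn}\ge H^{-Kn},\qquad\mathbf P_r(R\subset I)=(1-p)^k\ge e^{-2pk}\ge e^{-2n}.$$

Condition on $R\subset I$, so that $R$ is a $p$-subset of $I$. With $\xi_i=\mathbf 1_{i\in R}$,

$$\Psi_{r,R}(x)-\Phi_I(x)=\frac1{pN}\sum_{i\in I}(\xi_i-p)f_i(x).$$

Decompose $(f_i(x))=u'+u''$ optimally in Definition I.3. The part $u'$ contributes at most $|u'|_1$ to the sum. By I.4.d, the part $u''$ contributes at most $3\sqrt{rn}\,|u''|_2$, except with probability $e^{-18rn}\le q/4$.

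Let $j\ge0$ be the least integer such that $2^j\theta\ge\theta+3\sqrt r\,2^r\Lambda_I(x)$. Then $2^j\le H^K$. Except with probability $q/4$, we have

$$\Psi_{r,R}(x)\le m_I+2^j\theta.$$

Put $\lambda=m_I+2^{j+1}\theta$. By convexity, $\Phi_I^{\le}(\lambda)$ lies in the image of $S_I$ under the homothety of ratio $2^{j+1}$ centered at a minimizer of $\Phi_I$. It is therefore a convex body, of volume at most $2^{(j+1)n}\operatorname{vol}S_I$.

All the terms of $\Phi_I$ are finite on the interior of $S_I$, so Theorem II.3.1 applies. With conditional probability at least $q/4$, we have both

$$m_I\le\inf\Psi_{r,R}\le\Psi_{r,R}(x)\le m_I+2^j\theta$$

and $\operatorname{vol}\Psi_{r,R}^{\le}(\lambda)\le H^{Kn}\operatorname{vol}S_I$.

The displayed inequalities give $x\in L_j\subset\Psi_{r,R}^{\le}(\lambda)$. Moreover $\operatorname{vol}L_j>0$, because $\operatorname{dom}\Psi_{r,R}$ has interior points and the level is above the infimum. Removing the conditioning, we find that

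$$(3)\qquad\pi_{r,R}(x)\ge H^{-Kn}/\operatorname{vol}S_I$$

with $\mathbf P_r$-probability at least $q'=e^{-2n}q/4$.

c) *The unused outcomes detect the deviation.* We have

$$(1-p)U=U_R+Y,\qquad Y=\sum_{i=1}^N(\xi_i-p)d_i,\qquad\sum d_i^2\le2Q.$$

Let $T=\log(4/q')$, so that $T\le Kn\log H$. By I.4.d, $\mathbf P_r(Y^2>TQ)\le2e^{-T}=q'/2$. Since $p\le\frac12$, with $\mathbf P_r$-probability at least $q'/2$ we have (3) together with

$$U^2\le8U_R^2+8TQ.$$

Consequently

$$2^{-r}\,\mathbf E_r\Big[\exp\frac{U_R(x)^2}{8Q(x)}\ \pi_{r,R}(x)\Big]\ge\frac{H^{-Kn}}{\operatorname{vol}S_I}\exp\frac{U(x)^2}{64\,Q(x)}.$$

Integrate over $x\in S_I$ and use $Z\le2/\delta$. Enlarging $K$ absorbs the factor $2$ and gives (2).

d) *Integrands of arbitrary sign.* For each integer $l\ge0$, put $b_l=l\theta\sqrt{N/n}$. Apply the preceding case to $(f+b_l)^+$, with $\delta/(l+1)(l+2)$ in place of $\delta$. All these conclusions hold together with probability $1-\delta$.

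Given $I$, take the least $l$ with $b_l\ge\beta_I$. For $i\in I$, we have $(f_i+b_l)^+\ge f_i+b_l$, with equality on $S_I$. The modified program therefore has the same set $S_I$ of $\theta$-solutions. Its noise level at $x$ is at most $\Lambda_I(x)+\theta$. Finally, $l+2\le H(x)+1\le H(x)^2$ for all $x\in S_I$. Hence (2) holds for $f$, with a larger $K$. Q.E.D.

**III.2.2. Remarks**

a) Take $k=0$ and $t=n$. If $|f_i|\le b$ on $S$ and $\theta\ge b\sqrt{n/N}$, then $\kappa\le K(n+\log\frac1\delta)/N$. In general, $I$ may be chosen after seeing the sample, while $h$ and $\theta$ must be fixed beforehand.

b) Shapiro and Nemirovski ([25]) bound the sample size in terms of a Lipschitz constant and a diameter. Heavier tails are treated in [21], and the nearly optimal bound for all empirical minimizers of Lipschitz convex costs is in [9]. These results cover every approximate minimizer, and they can be sharper when the metric constants are small. They do not allow the costs to jump to $+\infty$.

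Calafiore, Campi and Garatti ([6], [7], [8]) allow arbitrary convex constraints, and obtain explicit constants, which we have not sought. Their bounds in terms of $n$ concern a deterministic objective, its optimal point, and the probability of violation. Theorem III.2.1 allows random costs together with arbitrary convex constraints, and any statistic.

c) Integrating an exponential moment against a reference density is the PAC-Bayesian method (see [10]). Its bounds involve the reference mass of the set selected by the sample. Inequality (3) provides this mass from convexity alone. A different randomization, by linear tilts, is used in [1] to obtain stationarity for bounded monotone operators.

### III.3. Central points and their feasibility

Convexity lets us pass from most points of $S_I$ to all its central points.

**III.3.1. Definition :** The *eccentricity* of an interior point $x$ of a convex body $S$ is

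$$D(x)=\log\frac{\operatorname{vol}S}{\operatorname{vol}(S\cap(2x-S))}.$$

**III.3.2. Properties**

a) If $X\subset S$ has volume less than $\frac12e^{-D(x)}\operatorname{vol}S$, then $x$ is the midpoint of two points of $S\setminus X$.

b) If $g$ is the centroid of $S$, $x\in S$ and $0<\varepsilon\le1$, then $D((1-\varepsilon)x+\varepsilon g)\le n\log(2/\varepsilon)$.

**Proofs :** a) The sets $X$ and $2x-X$ are too small to cover $S\cap(2x-S)$.

b) The set $(1-\varepsilon)x+\varepsilon(S\cap(2g-S))$ lies in $S$ and has the point considered as its center of symmetry. Its volume is at least $(\varepsilon/2)^n\operatorname{vol}S$, by I.4.b. Q.E.D.

We shall use Theorem III.2.1 with $t=D(x)+2$. As $3e^{-2}<\frac12$, property a) then applies to the union of the exceptional sets of up to three statistics.

The *probability of violation* of a decision $x$ is

$$V(x)=P\{\omega\ /\ f(x,\omega)=+\infty\}.$$

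**III.3.3. Theorem :** *Let $f$, $\varphi$ and $\theta$ be as in Theorem III.2.1. With probability $1-\delta$, for every $I$ such that $S_I$ is a convex body and every interior point $x$ of $S_I$,*

$$V(x)\le\frac{3k}N+\frac KN\left[n\log\Big(2+\frac{\overline\Lambda_I}\theta\Big)+D(x)+\log\frac1\delta\right].$$

*For the centroid of $S_I$, the term $D(x)$ may be omitted.*

**Proof :** Take $h=\mathbf 1_{f=+\infty}$. Then $h^2=h$, $Eh=V$, and $E_Nh\le k/N$ on $S_I$. At a point $z\in S_I$ satisfying (1),

$$V(z)\le\frac kN+\frac19\Big(\frac kN+V(z)\Big)+\frac94\kappa(z),\qquad\text{so}\qquad V(z)\le\frac{5k}{4N}+3\kappa(z).$$

By III.3.2.a, $x$ is the midpoint of two such points $x',x''$, with $t=D(x)+2$. The domain of $f(.,\omega)$ is convex, so $V(x)\le V(x')+V(x'')$.

It remains to remove $k$ from $\kappa$. We have

$$n\log\Big(2+\frac kn+\frac{\overline\Lambda_I}\theta\Big)\le n\log\Big(2+\frac{\overline\Lambda_I}\theta\Big)+\sqrt{nk},$$

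and $3K\sqrt{nk}\le k/4+9K^2n$. The assertion on the centroid follows from III.3.2.b. Q.E.D.

### III.4. Sharpness

**III.4.1. Proposition :**

*a) Let $n\ge2$, $0<\varepsilon\le\frac1{16}$, $0<\alpha\le\frac12$ and $N\alpha\le\frac n{16}\log\frac1\varepsilon$. There is a random symmetric convex body $C$ such that, with probability at least $1-1/e$, some $x\in\bigcap_iC(\omega_i)$ satisfies $P\{(1-\varepsilon)x\notin C\}=\alpha$.*

*b) For every $n$ and all large enough $N$, there are $f\ge0$, $\theta>0$ and a statistic $h$ with values in $\{0,1\}$ having the following property, with $\varphi=0$. For every sample, $S$ is a ball, $n\log(2+\overline\Lambda/\theta)\le KN$, and $E_Nh=0$, $Eh\ge\frac12$ throughout $S$.*

**Proof :** a) We adapt a construction of Feldman ([14]). Choose a maximal family of unit vectors $u_1,\dots,u_M$ with $|\langle u_j,u_l\rangle|\le1-2\varepsilon$ for $j\ne l$. The caps of chordal radius $2\sqrt\varepsilon$ about the $\pm u_j$ cover the sphere. Each has normalized measure at most $\frac12(2\sqrt\varepsilon)^{n-1}$. Hence $\log M\ge\frac n8\log\frac1\varepsilon$.

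Let $J(\omega)$ contain each index independently with probability $\alpha$, and set

$$C(\omega)=\{x\ /\ |x|_2\le1,\ \ |\langle u_j,x\rangle|\le1-2\varepsilon\ \ \forall j\in J(\omega)\}.$$

We have $M(1-\alpha)^N\ge Me^{-2\alpha N}\ge1$. Thus, with probability at least $1-1/e$, some $j$ belongs to no $J(\omega_i)$. Take $x=u_j$.

b) Let $\Omega$ consist of $2N$ equally likely points. There are at most $8^N$ unordered samples. Put $\eta=\frac12\,64^{-N/n}$, and choose points $a_\omega$ independently and uniformly in $[0,1]^n$. For two different unordered samples, the sums $\sum_ia_{\omega_i}$ are within $\eta$ in the maximum norm with probability at most $(2\eta)^n=64^{-N}$. We can therefore fix the $a_\omega$ so that all these sums are $\eta$-separated.

Take $f(x,\omega)=|x-a_\omega|_2^2$ and $\sqrt\theta=\eta/3N$. Then $S$ is the ball of radius $\sqrt\theta$ about the sample mean, and different unordered samples give disjoint balls. On each ball, let $h(x,\omega)=1$ exactly when $\omega$ is absent from the corresponding sample. Put $h=0$ elsewhere. Then $E_Nh=0$ and $Eh\ge\frac12$ on $S$.

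Finally, $\overline\Lambda\le n+\theta$ by I.3.2. Hence $n\log(2+\overline\Lambda/\theta)\le K(N+n\log(2nN))$, which is at most $2KN$ for large $N$. Q.E.D.

**III.4.2. Remark :** Take $\alpha=\frac12$ and $\varepsilon$ small in a), with $f=\chi_C$. For any $N$, some exact solution of the sampled program is then likely to have violation probability $\frac12$, although $\Lambda=0$. So the exceptional set in Theorem III.2.1 is necessary when $n\ge2$. By b), the logarithm of $\Lambda/\theta$ cannot be replaced by a function of smaller order.

## IV. Applications

**A - Convex characteristics.** We first give sampled counterparts of some objects determined in [16].

### 1 - Continuous intersection

Let $C$ be a measurable multivalued mapping with nonempty closed convex values, and let $V(x)=P\{x\notin C(\omega)\}$. The continuous intersection of [16], Definition III.1, is $\{V=0\}$. The sets $\{V\le\alpha\}$ are the feasible sets of chance-constrained programming, and need not be convex.

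Put $C_N=\bigcap_{i\le N}C(\omega_i)$, and let $V_N(x)$ be the proportion of indices $i$ such that $x\notin C(\omega_i)$.

**1.1. Theorem :** *Each of the following assertions holds with probability $1-\delta$, simultaneously for all $\varepsilon\in\,]0,1]$.*

*a) If $C_N$ is a convex body with centroid $g$, then*

$$\forall x\in C_N\qquad V((1-\varepsilon)x+\varepsilon g)\le\frac KN\Big(n\log\frac2\varepsilon+\log\frac1\delta\Big).$$

*b) If every $C(\omega)$ is a symmetric neighbourhood of $0$, then*

$$\forall x\in\mathbb R^n\qquad V((1-\varepsilon)x)\le3V_N(x)+\frac KN\Big(n\log\frac2\varepsilon+\log\frac1\delta\Big).$$

**Proof :** Apply Theorem III.3.3 to $f(.,\omega)=\chi_{C(\omega)}$, whose noise level is zero. For a), take $\varphi=0$ and use III.3.2.b.

For b), let $\varphi$ be the indicator function of the ball of integer radius $\rho$. Given $x$ in this ball, take $I=\{i\ /\ x\in C(\omega_i)\}$. Then $k=NV_N(x)$, and $S_I$ is a symmetric convex body containing $x$. This proves b) for $|x|_2\le\rho$ on an event of probability at least $1-\delta$.

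The upper limit of these events, as $\rho\to\infty$, also has probability at least $1-\delta$. On it, b) holds for all $x$. Q.E.D.

**1.2. Remarks :** By Proposition III.4.1, the term $n\log(2/\varepsilon)$ has the right order for $n\ge2$ and $\varepsilon\le\frac1{16}$. In a), the point $x$ may be selected by any rule, for example by minimizing a nonconvex objective.

Bounds for all the points of $C_N$ were known under Lipschitz and boundedness assumptions ([19]), or when the Vapnik–Chervonenkis dimension is finite ([18]). For convex sets, that dimension is infinite already in the plane. When the $C(\omega)$ are symmetric slabs, the result of [15] on random polytopes places $C_N$, by polarity, in a multiple of the closed convex hull of $\{V\le\alpha\}$. Theorem 1.1 does not require taking the convex hull.

### 2 - Level sets of Ef and the expectation E(C)

No moment will be assumed, so the sample cannot control what happens on rare events. For $0<\alpha<1$, let $\mathcal A_\alpha$ be the family of events of probability at least $1-\alpha$. Write $E_Af(x)=\int_Af(x,\omega)\,dP(\omega)$.

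**2.1. Theorem :** *Let $f$ be a normal convex integrand such that each $f(.,\omega)$ is even, vanishes at $0$ and is finite near $0$. Let $\lambda>0$, $0<\varepsilon<1$, and*

$$N\ge\frac K{\alpha\varepsilon^2}\Big(n\log\frac2\varepsilon+\log\frac1\delta\Big).$$

*With probability $1-\delta$,*

$$(1-\varepsilon)\,(E_Nf)^{\le}(\lambda)\subset\bigcup_{A\in\mathcal A_\alpha}(E_Af)^{\le}(\lambda).$$

**Proof :** As in 1.1, it suffices to treat the points of an arbitrary ball centered at $0$. Let $\varphi$ be its indicator function and take $\theta=\lambda$. Then $f\ge0$, $m=0$, $S$ is a symmetric convex body, and $\overline\Lambda\le\lambda$ by I.3.2.

Put $\eta=\varepsilon/2$, $\tau=4\lambda/\alpha$ and $h=\min(f,\tau)$. Let $x\in S$. By III.3.2 and the assumption on $N$, the point $(1-\eta)x$ is the midpoint of two points $x',x''\in S$ satisfying (1) with $\kappa\le\alpha\eta^2/12$.

At either point, put $w=Eh/\lambda$. Since $h^2\le\tau h$ and $E_Nh\le\lambda$, we get $w-1\le\eta\sqrt{(1+w)/3}$. This implies $w\le1+\eta$.

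Let $A=\{f(x',.)\le\tau,\ f(x'',.)\le\tau\}$. Markov's inequality gives $P(A)\ge1-\alpha$, and convexity gives $E_Af((1-\eta)x)\le(1+\eta)\lambda$. As $E_Af(0)=0$ and $1-\varepsilon\le(1-\eta)/(1+\eta)$, we conclude that $E_Af((1-\varepsilon)x)\le\lambda$. Q.E.D.

**2.2. Remark :** Let $C$ be a $P$-integrable mapping with nonempty symmetric compact convex values, and take $f(.,\omega)=\chi^*_{C(\omega)}$. By homogeneity, Theorem 2.1 gives $E_Nf\ge(1-\varepsilon)\inf_{A\in\mathcal A_\alpha}E_Af$ everywhere. In particular,

$$\frac1N\sum_{i=1}^NC(\omega_i)\supset(1-\varepsilon)\bigcap_{A\in\mathcal A_\alpha}E(\mathbf 1_AC).$$

For powers of random linear forms, lower bounds of this kind are known from the small-ball method ([17]).

**B - Optimization probl.** We now return to $(\mathcal P)$ and consider its cost together with its feasibility.

### 3 - Programs without relatively complete recourse

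In a two-stage program, $f(x,\omega)=+\infty$ when the decision $x$ admits no recourse. We allow this, and assume a second moment only for the finite values of the cost.

**3.1. Theorem :** *Let $f\ge0$ be a normal convex integrand and let $\sigma>0$ satisfy*

$$\int_{f(x,.)<+\infty}f(x,\omega)^2\,dP(\omega)\le\sigma^2\qquad\forall x\in\operatorname{dom}\varphi.$$

*Put $\kappa_0=(n+\log\frac1\delta)/N$ and $\theta=\sigma\sqrt{\kappa_0}$. With probability $1-\delta$, if $S$ is a convex body with centroid $g$, there is $A\in\mathcal A$ such that*

$$\varphi(g)+E_Af(g)\le m+K\theta,\qquad P(\Omega\setminus A)\le K\kappa_0\log(2+\overline\Lambda/\theta).$$

*If $Ef$ is finite on $\operatorname{dom}\varphi$, one may take $A=\Omega$.*

**Proof :** Put $\tau=\sigma/\sqrt{\kappa_0}$ and $h=\min(f,\tau)\mathbf 1_{f<+\infty}$. Apply Theorem III.2.1, with $\delta/3$, to the three statistics $h$, $h^2$ and $\mathbf 1_{f=+\infty}$. By III.3.2, $g$ is the midpoint of two points $x',x''\in S$ at which all three satisfy (1), with

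$$\kappa\le K\kappa_0\log(2+\Lambda/\theta).$$

We evaluate all functions at one of these points. The third statistic has sample mean zero, so $V\le\kappa$. Set

$$u=E_N(f-\tau)^+,\qquad v=(\sigma^2+E_Nh^2)^{1/2},\qquad w=\frac u\theta+\frac v\sigma,\qquad\ell=\log(2+w)\ge1.$$

Definition I.3 gives $\Lambda\le u+v\sqrt{n/N}\le\theta w$. Hence $\kappa\le K\kappa_0\ell$.

Since $h^4\le\tau^2h^2$, inequality (1) for $h^2$ gives $v^2\le2\sigma^2+\tau v\sqrt\kappa$. As $v\ge\sigma$, it follows that $v\le K\sigma\sqrt\ell$. Inequality (1) for $h$ now gives

$$Eh\le E_Nf-u+v\sqrt\kappa\le E_Nf+\theta\,(K\log(2+w)-w)\le E_Nf+K\theta.$$

Removing the truncation costs at most $\sigma^2/\tau=\theta$. At both $x'$ and $x''$ we therefore have

$$\varphi+E(f\,\mathbf 1_{f<+\infty})\le m+K\theta.$$

Let $A$ be the event on which $f(x',.)$ and $f(x'',.)$ are both finite. The first conclusion follows by convexity, and the second from $P(\Omega\setminus A)\le V(x')+V(x'')$. If $Ef$ is finite on $\operatorname{dom}\varphi$, then $P(A)=1$. Q.E.D.

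**3.2. Corollary :** *Suppose that $\operatorname{dom}\varphi$ is bounded and has interior points, that $f\ge0$, and that $Ef^2\le\sigma^2$ on $\operatorname{dom}\varphi$. Take $\theta$ as in Theorem 3.1, let $\varepsilon>0$, and suppose*

$$N\ge K\Big(n+\frac1\delta\Big)\frac{\sigma^2}{\varepsilon^2}.$$

*With probability at least $1-2\delta$, the centroid of $S$ is an $\varepsilon$-solution of $(\mathcal P)$.*

**Proof :** Fix an $n$-dimensional simplex in $\operatorname{dom}\varphi$. Almost surely, every $f_i$ is finite at its vertices. Then $\Phi$ is l.s.c. and has a bounded domain with interior points, so $S$ is a convex body.

Let $x_0$ be an $\varepsilon/2$-solution of $(\mathcal P)$. By Chebyshev's inequality, with probability $1-\delta$,

$$m\le\Phi(x_0)\le\varphi(x_0)+Ef(x_0)+\sigma/\sqrt{N\delta}.$$

Combine this with Theorem 3.1. Q.E.D.

**3.3. Remark :** Earlier feasibility bounds for sampled two-stage programs use the structure of the second stage or a combinatorial dimension of its domains ([11], [18]). They apply to all solutions, and Remark III.4.2 shows that some such information is then necessary. For the centroid, the only dimension appearing in Theorems III.3.3 and 3.1 is that of the first-stage decision. Likewise, an arbitrary minimizer of the sampled program can fail for bounded convex costs in the plane ([14]), whereas Corollary 3.2 needs no Lipschitz constant and has no logarithmic factor.

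## REFERENCES

[1] F. ARECES, J.C. DUCHI, M. SOMMERS, Random tilts to find stationary points in stochastic convex optimization. arXiv:2609.17798 (2026).

[2] B. BERCU, A. TOUATI, Exponential inequalities for self-normalized martingales with applications. Ann. Appl. Probab. 18 (2008).

[3] A. BONAMI, Étude des coefficients de Fourier des fonctions de $L^p(G)$. Ann. Inst. Fourier 20 (1970).

[4] J. BOURGAIN, V.D. MILMAN, New volume ratio properties for convex symmetric bodies in $\mathbb R^n$. Invent. Math. 88 (1987).

[5] O. BOUSQUET, S. HANNEKE, S. MORAN, N. ZHIVOTOVSKIY, Proper learning, Helly number, and an optimal SVM bound. Proceedings of COLT, 2020.

[6] G. CALAFIORE, M.C. CAMPI, Uncertain convex programs : randomized solutions and confidence levels. Math. Program. 102 (2005).

[7] M.C. CAMPI, S. GARATTI, The exact feasibility of randomized solutions of uncertain convex programs. SIAM J. Optim. 19 (2008).

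[8] M.C. CAMPI, S. GARATTI, A sampling-and-discarding approach to chance-constrained optimization : feasibility and optimality. J. Optim. Theory Appl. 148 (2011).

[9] D. CARMON, R. LIVNI, A. YEHUDAYOFF, The sample complexity of ERMs in stochastic convex optimization. Proceedings of AISTATS, 2024.

[10] O. CATONI, PAC-Bayesian supervised classification. IMS Lecture Notes 56, 2007.

[11] R. CHEN, J. LUEDTKE, On sample average approximation for two-stage stochastic programs without relatively complete recourse. Math. Program. 196 (2022).

[12] K.L. CLARKSON, P.W. SHOR, Applications of random sampling in computational geometry, II. Discrete Comput. Geom. 4 (1989).

[13] V.H. DE LA PEÑA, M.J. KLASS, T.L. LAI, Self-normalized processes : exponential inequalities, moment bounds and iterated logarithm laws. Ann. Probab. 32 (2004).

[14] V. FELDMAN, Generalization of ERM in stochastic convex optimization : the dimension strikes back. Advances in Neural Information Processing Systems 29, 2016.

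[15] S. HAYAKAWA, T. LYONS, H. OBERHAUSER, Estimating the probability that a given vector is in the convex hull of a random sample. Probab. Theory Related Fields 185 (2023).

[16] J.-B. HIRIART-URRUTY, About properties of the mean value functional and of the continuous infimal convolution in stochastic convex analysis. Proceedings of the 7th IFIP Conference on Optimization Techniques, Springer, 1976.

[17] V. KOLTCHINSKII, S. MENDELSON, Bounding the smallest singular value of a random matrix without concentration. Int. Math. Res. Not. (2015).

[18] H. LAM, F. LI, General feasibility bounds for sample average approximation via Vapnik–Chervonenkis dimension. SIAM J. Optim. 32 (2022).

[19] J. LUEDTKE, S. AHMED, A sample approximation approach for optimization with probabilistic constraints. SIAM J. Optim. 19 (2008).

[20] V.D. MILMAN, A. PAJOR, Entropy and asymptotic geometry of non-symmetric convex bodies. Adv. Math. 152 (2000).

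[21] R.I. OLIVEIRA, P. THOMPSON, Sample average approximation with heavier tails, I and II. Math. Program. 199 (2023).

[22] V. REIS, T. ROTHVOSS, Linear-size $\ell_1$ sparsifiers. arXiv:2606.28147 (2026).

[23] R.T. ROCKAFELLAR, Convex analysis. Princeton University Press, 1970.

[24] R. SCHNEIDER, Convex bodies : the Brunn–Minkowski theory. Second edition, Cambridge University Press, 2014.

[25] A. SHAPIRO, A. NEMIROVSKI, On complexity of stochastic programming problems. In Continuous Optimization, Springer, 2005.
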